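# A Phase Transition in the Conditioning of Least-squares Importance Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares importance fitting models a density ratio $w$ by Gaussian kernels centered at $b$ test samples, and works with the Gram matrix $\widehat H$ of these kernels on $n$ training samples. We ask how well conditioned $\widehat H$ can be made by choosing the Gaussian width, even after seeing the data. For continuous positive densities on the $d$-dimensional cube and $b/n\to\tau\in(0,1)$, we show that, with probability tending to one, the best condition number is $n^{\Theta(1)}$ if $\tau\max w<1$ and $\exp(\Theta(n^{1/d}))$ if $\tau\max w>1$. We also solve one critical case. When $b=n$ and both densities are uniform on an interval, the logarithm of the best condition number, divided by $n^{3/4}$, converges in distribution to an explicit functional of a Brownian bridge. The best width is then of order $n^{-5/8}$.

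**Keywords:** importance estimation, Gaussian kernel, condition number, phase transition, non-intersecting Brownian bridges

## 1. Introduction

The ratio of a test density to a training density, known as the *importance*, is used to correct covariate shift and to detect outliers. Kanamori, Hido and Sugiyama (2009) estimate it by *least-squares importance fitting* (LSIF) and by an unconstrained variant (uLSIF). Both methods place Gaussian kernels at test samples and reduce the task to linear algebra with a Gram matrix $\widehat H$ computed from the training samples.

Numerical stability is the main weakness of this reduction. In that paper, the solution formula and the information criterion for LSIF are written in terms of $\widehat H^{-1}$, and uLSIF is described as stable when its regularization parameter is not too small. Section 2.6 there attributes the near singularity of $\widehat H$ to very small or very large widths. One may therefore hope that a well-chosen intermediate width removes the problem.

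We determine when this hope is justified, in the regime where the number $b$ of kernels is proportional to the number $n$ of training samples. Our starting point is a local count. Near a point $x$ there are about $(b/n)w(x)$ kernels per training sample. If this exceeds one, narrow kernels can be combined into a function that the training samples almost fail to see, while wide kernels are almost linearly dependent anyway. Most of our work goes into showing that the resulting threshold and growth rate are sharp, and into a case where the two counts balance and their fluctuations decide the answer.

Our contributions are as follows. Throughout, $b/n\to\tau$.

- If $\tau w>1$ at an interior point near which the densities are continuous and positive, then every width gives a condition number of at least $\exp(n^{1/d}/C)$.
- For continuous positive densities on a cube and $\tau<1$, this order is attained. If instead $\tau\max w<1$, the best condition number is polynomial in $n$.
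- For two uniform samples of equal size on an interval, we find the leading term of the log condition number for all widths up to $n^{-3/5}$, and the limit law of its minimum over all widths.

Section 2 states the results and Section 3 gives examples. Section 4 discusses earlier work, and Section 5 concludes. All proofs are in the appendices.

## 2. Conditioning of the Gram Matrix

In this section, we formulate the problem and state three theorems.

### 2.1 Formulation and Notation

Let $p_{\rm tr}$ and $p_{\rm te}$ be densities on $\mathcal D\subset\mathbb R^d$, with distributions $P_{\rm tr}$ and $P_{\rm te}$, and let $w=p_{\rm te}/p_{\rm tr}$. The training samples $x_1,\dots,x_n\sim p_{\rm tr}$ and the centers $c_1,\dots,c_b\sim p_{\rm te}$ are all independent. This is the law obtained by drawing the centers at random from a test set without replacement. Put

$$K_\sigma(x,c)=e^{-\|x-c\|^2/(2\sigma^2)},\qquad f_\alpha(x)=\sum_{\ell=1}^b\alpha_\ell K_\sigma(x,c_\ell),$$

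$$\Phi_{i,\ell}=K_\sigma(x_i,c_\ell),\qquad \widehat H=\Phi^\top\Phi/n .$$

Let $s_{\max}$ and $s_{\min}$ be the maximum and minimum of $\|\Phi\alpha\|$ over unit vectors. The condition number of $\widehat H$ and its best value are

$$\kappa(\sigma)=(s_{\max}/s_{\min})^2,\qquad \kappa^*=\inf_{\sigma>0}\kappa(\sigma).$$

The infimum is taken after the samples are drawn. A lower bound on $\kappa^*$ thus applies to every way of selecting the width, including cross-validation.

The dimension and the densities are fixed, and $b/n\to\tau\in(0,\infty)$. We write "whp" for "with probability tending to one". The letter $C$ denotes positive constants independent of $n$, and $\widetilde O$ hides a fixed power of $\log n$.

### 2.2 A Lower Bound for All Widths

**Theorem 1** *Suppose that both densities are continuous and positive near an interior point $z$ of $\mathcal D$ with $\tau w(z)>1$. Then whp $\log\kappa^*\ge n^{1/d}/C$.*

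The proof is in Appendix A. It follows that the uLSIF matrix $\widehat H+\lambda I_b$ has condition number at least

$$\frac{\|\widehat H\|+\lambda}{\|\widehat H\|e^{-n^{1/d}/C}+\lambda}$$

for every $\sigma$ and $\lambda$. The trivial upper bound $1+\|\widehat H\|/\lambda$ is therefore asymptotically exact whenever $\lambda/\|\widehat H\|$ is at least a fixed negative power of $n$.

### 2.3 Phase Transition

The next theorem shows that both the threshold and the growth rate in Theorem 1 are sharp.

**Theorem 2** *Let $\mathcal D=[0,1]^d$, let both densities be continuous and positive on $\mathcal D$, and let $\tau<1$. Put $W=\max_{\mathcal D}w$.*

(a) *If $\tau W<1$, then whp $\ C^{-1}\log n\le\log\kappa^*\le C\log n$.*

(b) *If $\tau W>1$, then whp $\ C^{-1}n^{1/d}\le\log\kappa^*\le Cn^{1/d}$.*

*The upper bounds are attained by deterministic widths, of order $n^{-1/d}(\log n)^{1/d-1/2}$ in* (a) *and $n^{-1/(2d)}$ in* (b).

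The proof is in Appendices A–C. In part (a), any fixed proportional surplus of training samples over $bW$ is enough. No logarithmic oversampling and no thinning of the centers is needed.

### 2.4 A Critical Case

Equal sample sizes with no covariate shift give $\tau W=1$. For $d=1$, write $x_{(i)}$ and $c_{(i)}$ for the order statistics, let $\operatorname{osc}$ denote maximum minus minimum, and define

$$\Lambda_n=\operatorname*{osc}_{0\le j\le n}\ \frac1n\sum_{i\le j}(x_{(i)}-c_{(i)}),\qquad 
\Lambda=\operatorname*{osc}_{0\le u\le1}\int_0^u\mathbb B(v)\,dv,$$

where $\mathbb B$ is a standard Brownian bridge.

**Theorem 3** *Let $b=n$ and let both densities be uniform on $[0,1]$. Then whp, simultaneously for all $0<\sigma\le n^{-3/5}$,*

$$\log\kappa(\sigma)=\frac{2\Lambda_n}{\sigma^2}+\pi^2n^2\sigma^2+\widetilde O\Big(n^{2/3}+\frac{n^{-2/3}}{\sigma^2}\Big).\tag{1}$$

*Moreover, whp the infimum over all $\sigma>0$ is attained, and any minimizer $\sigma^*$ satisfies*

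$$\Big(n^{-3/4}\log\kappa^*,\ n^{5/8}\sigma^*\Big)\ \xrightarrow{\ \mathrm{law}\ }\ \Big(2^{7/4}\pi\,\Lambda^{1/2},\ 2^{3/8}\pi^{-1/2}\Lambda^{1/4}\Big).$$

The proof is in Appendices D and E. The second term of Eq. (1) is already present when both point sets are the same regular grid. The first is the price of using two independent samples: $\Lambda_n$ is a discrete version of the oscillation of the transport potential between them.

## 3. Illustrative Examples

Here we apply the theorems to settings from Kanamori et al. (2009), letting the sample sizes grow proportionally.

**The toy problem.** Their Section 4 uses normal densities with means $1$ and $2$ and standard deviations $1/2$ and $1/4$. The importance peaks at $x=7/3$ with value $2e^{8/3}\approx28.8$. Theorem 1 gives exponential growth of $\kappa^*$ once $\tau\ge0.035$. Their choice $b=100$, $n=200$ has ratio $1/2$.

**A shifted normal density.** In their Section 6.1 the importance is $\exp(x^{(1)}-1/2)$, which is unbounded. Theorem 1 then applies for every $\tau>0$.

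**Moving the centers.** The proofs use $p_{\rm te}$ only as the law of the centers. Under the assumptions of Theorem 2, centers drawn independently from $p_{\rm tr}$ give a polynomial $\kappa^*$ for every $\tau<1$. The growth in part (b) is thus a cost of placing the kernels at test samples.

## 4. Relation to Existing Results

In this section, we compare our results with the closest ones that we know.

### 4.1 Kernel Matrices

When the centers and the data sites coincide, conditioning has been studied through the separation distance (Narcowich and Ward, 1991), through polynomial approximation (Schaback, 1994), and on grids (Baxter, 1994). Karvonen and Oates (2026) give factorial lower bounds for a fixed Gaussian kernel. In this symmetric setting the matrix tends to the identity as $\sigma\to0$, so optimizing the width is trivial.

For importance estimation, Kanamori, Suzuki and Sugiyama (2009) compare the condition numbers induced by different losses for a given kernel.

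### 4.2 Least Squares and Sampling

Quak, Sivakumar and Ward (1993) analyze rectangular radial basis systems under separation and density conditions on the points. Counting conditions for stable sampling go back to Landau (1967). For Gaussians centered at the integers, Gröchenig, Romero and Stöckler (2018) prove that every separated set of lower density greater than one is a sampling set.

Theorem 2(a) is a random analogue of the last result, with a polynomial loss that is unavoidable. It holds in every dimension, for centers that are neither periodic nor separated. We know of no earlier determination of $\kappa^*$ in any of the three regimes.

### 4.3 Tools

Lemma 4 uses the polynomial approximation idea of Schaback (1994). Lemma 5 follows the treatment of unions of separated frequency sets by Kahane (1962). Lemma 7 is a double-sampling argument with a large second sample, as in Komlós, Pach and Woeginger (1992). The classical facts used for Theorem 3 are stated in Appendix D.

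## 5. Conclusions

For continuous positive densities on a cube and $b/n\to\tau<1$, tuning the width gives a polynomially conditioned $\widehat H$ when $\tau\max w<1$, and cannot do so when $\tau\max w>1$. For uniform samples of equal size on an interval, sampling fluctuations alone force a log condition number of order $n^{3/4}$.

Our results concern $\widehat H$ and $\widehat H+\lambda I_b$. We make no claim about the bordered matrices used in LSIF path tracking, which may be better conditioned when the solution is sparse. The other critical cases, in particular $b=n$ with $w\equiv1$ in two dimensions, are left open.

## Appendix A. Lower Bounds

Here we prove Theorem 1 and the lower bounds of Theorem 2. In all appendices, $k=n^{1/d}$ and $n$ is large.

Let $z$ be an interior point near which both densities are continuous and positive. Divide a small cube around $z$ into $\Theta(n^{7/4})$ cells of diameter at most $k^{-7/4}$. By the usual second-moment birthday estimate, whp some cell contains two centers, and some cell contains a center and a training sample. Hence whp

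$$\exp\big(-k^{-7/2}/(2\sigma^2)\big)\le s_{\max}\le\sqrt{nb}\qquad\text{for all }\sigma.\tag{2}$$

**Lemma 4** *Let $t_n\to\infty$ with $t_n\le k$. Then whp $s_{\min}\le\sqrt{nb}\,e^{-t_n/C}$ for all $\sigma^2\ge t_n/k^2$.*

**Proof** Put $r=\varepsilon t_n/k$ for a small constant $\varepsilon$. Whp the ball $B(z,r)$ contains more than $m^d$ centers, where $m=\lfloor\gamma rk\rfloor$ and $\gamma>0$ does not depend on $\varepsilon$. Some unit vector $\alpha$ supported on these centers then annihilates all polynomials of degree less than $m$.

For $c\in B(z,r)$ and real $x$, the entire function $\zeta\mapsto K_\sigma(x,z+\zeta(c-z))$ is bounded by $e^{2r^2/\sigma^2}$ on $|\zeta|\le2$. By Cauchy's estimate, $K_\sigma(x,c)$ differs from its Taylor polynomial in $c$ of degree $m-1$ by at most $2^{1-m}e^{2\varepsilon^2t_n}$. Since $m=\lfloor\gamma\varepsilon t_n\rfloor$, this is at most $e^{-t_n/C}$ for small $\varepsilon$. Thus $|f_\alpha|\le\sqrt b\,e^{-t_n/C}$ everywhere. ∎

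**Proof of Theorem 1.** For $\sigma^2\ge1/k$, use Eq. (2) and Lemma 4 with $t_n=k$.

For $\sigma^2\le1/k$, choose concentric balls $B'\subset B$ around $z$, with radii differing by some $\gamma>0$, such that $\tau P_{\rm te}(B')>P_{\rm tr}(B)$. Whp the centers in $B'$ outnumber the training samples in $B$. There is then a unit vector $\alpha$ supported on these centers for which $f_\alpha$ vanishes at every training sample in $B$. Hence $s_{\min}\le\sqrt{nb}\,e^{-\gamma^2/(2\sigma^2)}$, and Eq. (2) completes the proof. ∎

This also gives the lower bound in Theorem 2(b).

**Lower bound in Theorem 2(a).** Whp $c_1$ is at distance at least $k^{-5/4}$ from all training samples. If $\sigma\le k^{-3/2}$, comparing the first column of $\Phi$ with Eq. (2) gives $\log(s_{\max}/s_{\min})\ge k^{1/2}/4-\log n$.

If $\sigma>k^{-3/2}$, then $s_{\max}\ge1/2$. Take two centers $c,c'$ within distance $k^{-7/4}$. When $\|x-c\|\le\sigma\log n$, we have $K_\sigma(x,c')/K_\sigma(x,c)=1+O(k^{-1/4}\log n)$. Otherwise both kernels are at most $n^{-2}$. Subtracting the two columns gives $s_{\min}\le Ck^{-1/4}(\log n)s_{\max}$. ∎

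## Appendix B. Limits on Cancellation

Here we prepare three lemmas for the upper bounds.

Call the centers *$(\Omega,M)$-resolved* if, for each $\ell$, there is a complex measure $\mu_\ell$ on $\{\|\omega\|\le\Omega\}$, of total variation at most $M$, such that

$$\int e^{\mathrm i\omega^\top c_j}\,d\mu_\ell(\omega)=\mathbf 1\{j=\ell\}\qquad\text{for all }j.$$

**Lemma 5** *Suppose that the centers are distinct and are partitioned into sets $\mathcal C_1,\dots,\mathcal C_N$, where distinct points of $\mathcal C_\nu$ are at least $r_\nu$ apart. Then they are $(\Omega,M)$-resolved with*

$$\Omega=C\sum_\nu\frac1{r_\nu},\qquad 
\log M=CN+\max_\ell\sum_\nu\log_+\frac{r_\nu}{\operatorname{dist}(c_\ell,\mathcal C_\nu\setminus\{c_\ell\})}.$$

**Proof** Let $g$ be the Fourier transform of a smooth even probability density supported in the unit ball. Since $g$ decays rapidly, there is $A=A(d)$ with the following property. On any $r/2$-separated set, the matrix $[g(A(c-c')/r)]$ has unit diagonal and off-diagonal absolute row sums at most $1/2$. Inverting it, we can interpolate the indicator of any one point by the Fourier transform of a measure with support radius $A/r$ and total variation at most $2$.

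Fix $\ell$ and $\nu$, and put $r=r_\nu$. At most one point $c'\in\mathcal C_\nu\setminus\{c_\ell\}$ is at distance less than $r/2$ from $c_\ell$. Interpolate the indicator of $c_\ell$ on $(\mathcal C_\nu\setminus\{c'\})\cup\{c_\ell\}$. If $c'$ exists, multiply the interpolant by

$$\frac{\sin(v^\top(\,\cdot-c')/r)}{\sin(\|c_\ell-c'\|/r)},\qquad v=\frac{c_\ell-c'}{\|c_\ell-c'\|}.$$

This factor has frequency radius $1/r$ and total variation at most $2r/\|c_\ell-c'\|$. Finally take the product over $\nu$. Support radii add, and total variations at most multiply. ∎

For $\|\alpha\|_\infty=1$, define $y_\ell\in[0,\infty]$ by $|\alpha_\ell|=e^{-y_\ell^2/(2\sigma^2)}$, and put

$$\psi(x)=\min_\ell\big(\|x-c_\ell\|^2+y_\ell^2\big)^{1/2}.$$

The function $\psi$ is 1-Lipschitz, and the largest term of $f_\alpha(x)$ has modulus $e^{-\psi(x)^2/(2\sigma^2)}$.

**Lemma 6** *Suppose that the centers are $(\Omega,M)$-resolved, $\sigma^2\Omega\le\rho$, and $\sigma^2\log(bM)\le C_0\rho^2$. For each $\eta>0$ there is $L_0=L_0(\eta,d,C_0)$ such that, for every $\alpha$ with $\|\alpha\|_\infty=1$ and every cube $Q=x_0+[-\rho,\rho]^d$,*

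$$|f_\alpha|\ge\exp\Big(-\frac{(\psi(x_0)+L_0\rho)^2}{2\sigma^2}\Big)$$

*on all but a fraction $\eta$ of the volume of $Q$.*

**Proof** If $u\le0$ is subharmonic on $\{|\zeta|<4\}$ and $|\zeta_0|\le1$, then

$$\int_{-1}^1|u(x)|\,dx\le C|u(\zeta_0)|.\tag{3}$$

Indeed, by the Riesz decomposition it suffices to check non-negative harmonic functions and Green functions. Harnack's inequality handles the former, and also Green functions with pole outside $\{|\zeta|\le3\}$. For the other poles, the integral is bounded above and the value at $\zeta_0$ is bounded below.

Put $\psi_0=\psi(x_0)$. The entire extension of $f_\alpha$ satisfies

$$|f_\alpha(x+\mathrm iy)|\le b\exp\big((\|y\|^2-\psi(x)^2)/(2\sigma^2)\big).$$

Hence, for $\Gamma=C\rho(\psi_0+\rho)/\sigma^2$ with $C$ large, we have $\Gamma\ge\log M$ and

$$u:=\log|f_\alpha|+\psi_0^2/(2\sigma^2)-\Gamma\le0$$

on the polydisc of radius $4\rho$ about $x_0$. Next,

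$$|f_\alpha(x_0+\mathrm i\sigma^2\omega)|=e^{\sigma^2\|\omega\|^2/2}\Big|\sum_j\alpha_jK_\sigma(x_0,c_j)e^{\mathrm i\omega^\top c_j}\Big|.$$

Integrate the last sum against $\mu_\ell$, where $\ell$ indexes its largest term. This shows that $u(x_0+\mathrm i\sigma^2\omega)\ge-2\Gamma$ for some $\|\omega\|\le\Omega$.

Applying Eq. (3), rescaled by $\rho$, to one coordinate at a time shows that the mean of $|u|$ on $Q$ is at most $C\Gamma$. By Markov's inequality, $\log|f_\alpha|\ge-\psi_0^2/(2\sigma^2)-C\Gamma/\eta$ outside a fraction $\eta$ of $Q$. This implies the claim. ∎

**Lemma 7** *For each $\delta\in(0,1/2]$ there is $\eta>0$ with the following property. Let $X_1,\dots,X_m$ be i.i.d. with law $P$, and let $\mathcal F$ be a linear space of continuous functions of dimension at most $(1-\delta)m$. With probability at least $1-e^{-m}$, every $f\in\mathcal F$ and $\theta>0$ with $P(|f|\le\theta)\le\eta$ satisfy $\max_i|f(X_i)|>\theta$.*

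**Proof** By scaling, take $\theta=1$. Draw $N=\lfloor m/\eta\rfloor$ further points. If the conclusion fails for some $f$, then with conditional probability at least $1/2$, at most $2m$ of the new points lie in $\{|f|\le1\}$. The trace of this set on the $N+m$ points then has size at most $3m$ and contains the first $m$ points.

The sets $\{(x,s):sf(x)\le1\}$, where $s=\pm1$, form a class of VC dimension at most $\dim\mathcal F$ (Wenocur and Dudley, 1981). By Sauer's lemma on $2(N+m)$ points, there are at most $(8e/\eta)^{(1-\delta)m}$ traces. Under a random permutation, a given trace of size at most $3m$ contains the first $m$ points with probability at most $(3\eta)^m$. The failure probability is thus at most $2(24e\,\eta^\delta)^m$, which is below $e^{-m}$ for small $\eta$. ∎

## Appendix C. Upper Bounds

Here we complete the proof of Theorem 2. A bound $\max_i|f_\alpha(x_i)|\ge\theta$ for all $\|\alpha\|_\infty=1$ implies $s_{\min}\ge\theta/\sqrt b$. By Eq. (2), it suffices to obtain $\theta=e^{-Ck}$ in (b) and $\theta=n^{-C}$ in (a).

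### C.1 Proof of Part (b)

We first show that whp the centers are $(Ck,e^{C\log^2n})$-resolved.

Process the dyadic cubes of $\mathcal D$ from side length $2^{-\lceil\log_2k\rceil}$ up to side length $1$. From each cube remove $A$ of its remaining centers, or all of them if there are fewer. Let $U_Q$ be the number left in $Q$ after its turn. Above the finest level,

$$U_Q=\Big(\sum_{Q'\text{ child of }Q}U_{Q'}-A\Big)_+ .$$

These numbers are monotone in the point set. Whp the centers can be embedded in a Poisson process of intensity $2np_{\rm te}$. For that process the finest cubes have independent counts with bounded means. For a large integer $A$, induction therefore gives $\mathbb Ee^{U_Q}\le2$, the induction step being $\mathbb Ee^{U_Q}\le1+e^{-A}2^{2^d}$. So whp at most $\log n$ centers are never removed.

The centers removed at side length $r$ split into $2^dA$ sets that are $r$-separated, according to the parity of the cube and the order of removal. Treat each leftover center as a singleton with $r=1$. This gives $O(\log n)$ sets with $\sum_\nu1/r_\nu=O(k)$. Whp all centers are at least $n^{-3}$ apart, so Lemma 5 gives the assertion.

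Now apply Lemma 6 with $Q=\mathcal D$, $\rho=1/2$ and $\sigma^2=1/(2\Omega)$, where $\Omega=Ck$. Since $\psi\le\sqrt d$ on $\mathcal D$, for any fixed $\eta$ we obtain $|f_\alpha|>e^{-Ck}$ outside a set of $P_{\rm tr}$-measure $\eta$. As $\tau<1$, Lemma 7 applies conditionally on the centers and finishes the proof. ∎

### C.2 Proof of Part (a)

**Choice of the width.** Fix $\delta\in(0,1/2]$ with $(1+\delta)^4\tau W\le1-\delta$. Partition $\mathcal D$ into cells of side $2\rho=1/\lfloor(n/(A\log n))^{1/d}\rfloor$. Let $n(V)$ and $b(V)$ count the training samples and the centers in $V$. For a large constant $A$, Chernoff's bound shows that whp every cell $Q$ satisfies

$$n(Q)\ge\frac{nP_{\rm tr}(Q)}{1+\delta}\ge2\log n,\qquad b(Q)\le(1+\delta)bP_{\rm te}(Q).\tag{4}$$

The centers then split into $O(\log n)$ sets that are $2\rho$-separated. The sum $E_\ell=\sum_{j\ne\ell}\log_+(2\rho/\|c_j-c_\ell\|)$ satisfies

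$$\mathbb Ee^{E_\ell/2}\le(1+C\rho^d)^b\le n^C,$$

so whp $\max_\ell E_\ell=O(\log n)$. By Lemma 5, the centers are $(C_1\rho^{-1}\log n,\ n^C)$-resolved for some constant $C_1\ge1$. We choose $\sigma^2=\rho^2/(C_1\log n)$, which meets the conditions of Lemma 6.

Take $\eta$ from Lemma 7, take $L_0$ from Lemma 6 for the volume fraction $\eta\min p_{\rm tr}/\max p_{\rm tr}$, and put $L=L_0+2\sqrt d+2$.

**A region with surplus samples.** Given $\alpha$ with $\|\alpha\|_\infty=1$, let $c_*$ be a center whose coefficient has modulus one. For $j\ge1$, let $V_j$ be the union of the cells meeting

$$\{x\in\mathcal D:\ \psi(x)\le jL\rho,\ \ \|x-c_*\|\le j^2L\rho\}.$$

These sets increase, $V_1$ contains a cell, and $V_j$ has at most $C(j^2L)^d$ cells. Their measures therefore cannot keep growing geometrically. So there is a constant $j_0$, independent of $\alpha$ and $n$, such that $P_{\rm tr}(V_{j+1})\le(1+\delta)P_{\rm tr}(V_j)$ for some $j\le j_0$. For this $j$, Eq. (4) gives

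$$b(V_{j+1})\le(1+\delta)^3(b/n)W\,n(V_j)\le(1-\delta)\,n(V_j).\tag{5}$$

**Discarding the other centers.** Let $g$ be the part of $f_\alpha$ contributed by the centers in $V_{j+1}$, and put

$$\theta=\exp\big(-((j+1)L\rho)^2/(2\sigma^2)\big)\ge n^{-C}.$$

A center $c_\ell\notin V_{j+1}$ either has $y_\ell\ge\psi(c_\ell)>(j+1)L\rho$, or lies at distance at least $(2j+1)L\rho-2\sqrt d\rho\ge(j+1)L\rho$ from $V_j$. Hence $|f_\alpha-g|\le n\theta$ on $V_j$.

The midpoint $x_0$ of a cell of $V_j$ satisfies $\psi(x_0)+L_0\rho\le((j+1)L-2)\rho$. Since $\rho^2/\sigma^2\ge\log n$, Lemma 6 gives $|f_\alpha|\ge n^6\theta$ outside a fraction $\eta$ of the $P_{\rm tr}$-measure of that cell. Therefore

$$P_{\rm tr}\big(|g|\le2n\theta\ \big|\ V_j\big)\le\eta.\tag{6}$$

**Uniformity in $\alpha$.** The pair $(V_j,V_{j+1})$ belongs to a deterministic family of $O(n)$ pairs $(V,V')$, since both sets consist of cells within a bounded number of steps from one cell. For each pair, condition on the centers and on $n(V)$. When $n(V)\ge2\log n$ and $b(V')\le(1-\delta)n(V)$, apply Lemma 7 to $P_{\rm tr}(\cdot\mid V)$ and the span of the kernels centered in $V'$. Each application fails with probability at most $n^{-2}$, so whp none fails.

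On this event, Eqs. (4)–(6) give, for every $\alpha$, a training sample in $V_j$ with $|g(x_i)|>2n\theta$. Thus $|f_\alpha(x_i)|>n\theta\ge n^{-C}$. ∎

## Appendix D. An Expansion of Gaussian Determinants

Here we prepare the proof of Theorem 3. Multiply all points by $n$ and put $t=n^2\sigma^2$. For increasing vectors $x,c\in\mathbb R^N$, define

$$Z(x,c)=\det\big[e^{-(x_i-c_j)^2/(2t)}\big]=e^{-\|x-c\|^2/(2t)}\,\Pi(x,c).$$

We use three facts.

**(i)** By Karlin and McGregor (1959), $\Pi(x,c)>0$ is the probability that independent Brownian bridges of duration $t$, from $x_i$ to $c_i$, do not meet. This event is jointly convex in the endpoints and the centered bridges. Since Gaussian measures are log-concave (Borell, 1974), $\log\Pi$ is jointly concave in $(x,c)$.

**(ii)** The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980) gives

$$\Pi(x,c)=\gamma_{N,t}\,\Delta(x)\Delta(c)\,e^{G(x,c)-x^\top c/t},\qquad G(x,c)=\log\mathbb E\,e^{\sum_{i,j}|U_{ij}|^2x_ic_j/t}.\tag{7}$$

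Here $U$ is Haar unitary, $\Delta(x)=\prod_{i<j}(x_j-x_i)$, and $\gamma_{N,t}$ does not depend on the points. The function $G$ is convex and symmetric in $x$. Its derivatives $\partial G/\partial x_i$ are therefore non-decreasing in $i$, and they lie in $[c_1/t,c_N/t]$.

**(iii)** Let $\mathbf e=(1,2,\dots,N)$ and $h(u)=\log(1-e^{-u/t})$. The Vandermonde determinant gives

$$\log\Pi(x,\mathbf e)=\sum_{i<j}h(x_j-x_i).$$

Note that $0<h'(u)\le1/u$ and $|h''(u)|\le1/u^2$.

Put $\xi_i=x_i-i$ and $a(u)=uh'(u)-h(u)/2$. Let $T_r(x)$ be the sum of the $r$ largest entries of $x$ minus the sum of the $r$ smallest. Define

$$S(x)=\sum_{i<j}\Big[\frac{h(j-i)}2+h'(j-i)(\xi_j-\xi_i)\Big]=\sum_{r=1}^{N-1}\big[h'(r)T_r(x)-(N-r)a(r)\big].\tag{8}$$

The function $a$ is positive and decreasing, with integral $\pi^2t/6+\pi^2t/12$ over $(0,\infty)$. Hence

$$\pi^2t/4-C\log(2+t)\le\sum_{r\ge1}a(r)\le\pi^2t/4.\tag{9}$$

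Let $m=\lfloor n^{1/3}\rfloor$. Call an increasing $x\in[0,n+1]^N$ *regular* if $|N-n|\le m$, all its gaps are at least $n^{-3}$, and there is an index interval $I$ of length at most $2m$ such that

$$|\xi_j-\xi_i|\le C\sqrt{j-i}\,\log n+Cm\,\mathbf 1\{[i,j]\cap I\ne\emptyset\}\qquad(i<j).\tag{10}$$

**Lemma 8** *Uniformly over regular $x,c$ of equal length and $t>0$,*

$$\log\Pi(x,c)=S(x)+S(c)+\widetilde O(n+n^{5/3}/t).$$

**Proof** By (iii) and symmetry, $S(x)+S(c)$ is the tangent plane of $\log\Pi$ at $(\mathbf e,\mathbf e)$. Concavity gives the upper bound.

For the lower bound, put $\mathcal E(x)=\sum_{i<j}(\xi_j-\xi_i)^2/(j-i)^2$. Eq. (10) gives $\mathcal E(x)=\widetilde O(n+m^3)=\widetilde O(n)$.

Suppose first that $x,c$ are any vectors with all gaps at least $3/4$. Then $(x,c)$ is the midpoint of $(2x-\mathbf e,\mathbf e)$ and $(\mathbf e,2c-\mathbf e)$, whose gaps are at least $1/2$. Concavity, (iii) and Taylor's formula give

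$$\log\Pi(x,c)\ge S(x)+S(c)-C\mathcal E(x)-C\mathcal E(c).\tag{11}$$

For a regular $x$, define $\tilde x$ by letting $(\tilde x_i-3i/4)_i$ be the isotonic regression of $(x_i-3i/4)_i$. Then $\tilde x$ has gaps at least $3/4$. Isotonic regression replaces a sequence by its mean on consecutive blocks, and the first entry of each block is at least the last. Thus $x-\tilde x$ sums to zero on each block, and a block $[i,j]$ satisfies $x_j-x_i\le3(j-i)/4$.

Let $B_i$ be the length of the block containing $i$. The last inequality gives $|x_i-\tilde x_i|\le B_i$. Together with Eq. (10), it also shows that a block has length $O(m)$ if it meets $I$, and $O(\log^2n)$ otherwise. Hence $\sum_iB_i^2=\widetilde O(n)$, and so

$$\mathcal E(\tilde x)=\widetilde O(n),\qquad |S(x)-S(\tilde x)|\le\sum_{i<j}\frac{B_i+B_j}{j-i}=\widetilde O(n).$$

We now compare the factors in Eq. (7). For $i<j$,

$$\log\frac{\tilde x_j-\tilde x_i}{x_j-x_i}\le C\log n\cdot\frac{B_i+B_j}{j-i}.$$

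When $j-i\ge4(B_i+B_j)$, this follows from $\tilde x_j-\tilde x_i\ge3(j-i)/4$. Otherwise it follows from the gap bound $n^{-3}$. Thus $\log\Delta(x)\ge\log\Delta(\tilde x)-\widetilde O(n)$.

By convexity, $G(x,c)\ge G(\tilde x,c)+\nabla_xG(\tilde x,c)^\top(x-\tilde x)$. Both $\nabla_xG(\tilde x,c)$ and $c/t$ are monotone vectors with range $O(n/t)$. On each block, $x-\tilde x$ has sum zero and $\ell_1$-norm $O(m^2)$. Its inner product with either vector is therefore $O(m^2n/t)$. We conclude that

$$\log\Pi(x,c)\ge\log\Pi(\tilde x,c)-\widetilde O(n+n^{5/3}/t).$$

Replace $c$ by $\tilde c$ in the same way, and apply Eq. (11) to $(\tilde x,\tilde c)$. ∎

## Appendix E. The Critical Limit Law

Here we prove Theorem 3. The error in Lemma 8 is too large to compare $\det\Phi$ with a single cofactor. We therefore delete or insert $m$ points at once, which divides the error by $m$.

Let $x,c\in[0,n]^n$ be the rescaled ordered samples, and put $x_0=c_0=0$. Represent uniform spacings by exponential variables and apply Bernstein's inequality. Whp,

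$$|x_j-x_i-(j-i)|\le C\sqrt{j-i}\,\log n\qquad(0\le i<j\le n),\tag{12}$$

all gaps are at least $n^{-2}$, and the same holds for $c$. On this event, all vectors used below are regular. Put

$$Y_j=\sum_{r\le j}(x_r-c_r),\qquad R=\operatorname{osc}Y=n^2\Lambda_n,\qquad E=n^{2/3}+n^{4/3}/t.$$

Note that $|x_r-c_r|=\widetilde O(\sqrt n)$, and that the error in Lemma 8 is $\widetilde O(mE)$.

**Change in the matching cost.** Let $|u|\le m$. For $u>0$, form $(x',c')$ by deleting $u$ consecutive points starting at $x_i$ and $u$ consecutive points starting at $c_\ell$. For $u<0$, insert $|u|$ points just after each of $x_i$ and $c_\ell$. Then

$$\|x'-c'\|^2-\|x-c\|^2=2u(Y_\ell-Y_i)+\widetilde O(n^{5/3}).\tag{13}$$

To see this, assume $i\le\ell$ by symmetry. Apart from $O(m)$ pairs, each of cost $\widetilde O(n)$, the only change is that $c_j$ is matched with $x_{j+u}$ for $j$ between $i$ and $\ell$. By Eq. (12), $x_{j+u}-x_j=u+\widetilde O(\sqrt m)$. Expanding the squares leaves an error $\widetilde O(n^{3/2}\sqrt m+nm^2)=\widetilde O(n^{5/3})$.

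**Deleting points.** Let $t\le n^{4/5}$. Delete $m$ consecutive points starting at $x_i$ and at $c_\ell$, leaving at least $n^{5/6}$ points on either side. Call the result $(x^-,c^-)$.

In Eq. (8), $T_r$ is unchanged for $r\le n^{5/6}$. The terms with larger $r$ total $o(1)$, because $r/t\ge n^{1/30}$. By Eq. (9), each of $S(x)$ and $S(c)$ increases by $m\pi^2t/4+\widetilde O(m)$. Lemma 8 and Eq. (13) now give

$$\frac1m\log\frac{Z(x^-,c^-)}{Z(x,c)}=\frac{Y_i-Y_\ell}t+\frac{\pi^2t}2+\widetilde O(E).$$

A minor of order $n-m$ is at most the product of the $n-m$ largest singular values. The left side is therefore at most $\log(1/s_{\min})$. The restriction on $i,\ell$ lowers the maximum of $Y_i-Y_\ell$ by only $\widetilde O(n^{5/6}\sqrt n)=\widetilde O(n^{4/3})$. Hence

$$\log(1/s_{\min})\ge R/t+\pi^2t/2-\widetilde O(E).\tag{14}$$

**Inserting points.** Fix any $i,\ell$, and let $(x^\circ,c^\circ)$ omit $x_i$ and $c_\ell$. Form $(x^+,c^+)$ by adding to it the points $x_i+jn^{-3}$ and $c_\ell+jn^{-3}$ for $0\le j<m$. Let

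$$q_j=\frac{Z\big(x^\circ\cup\{x_i+jn^{-3}\},\ c^\circ\cup\{c_\ell+jn^{-3}\}\big)}{Z(x^\circ,c^\circ)}.$$

By Cramer's rule, $|(\Phi^{-1})_{\ell,i}|=1/q_0$.

In the kernel matrix of $(x^+,c^+)$, take the Schur complement of the $(x^\circ,c^\circ)$ block and multiply it by $(-1)^{i+\ell}$. The added rows are consecutive, and so are the added columns. Every minor of this $m\times m$ matrix is therefore a ratio of two values of $Z$, and is positive. The determinant of a totally positive matrix is at most the product of its diagonal entries (Pinkus, 2010). Thus

$$Z(x^+,c^+)/Z(x^\circ,c^\circ)\le q_0q_1\cdots q_{m-1}.$$

Passing from $q_0$ to $q_j$ moves two points by at most $n^{-8/3}$, and their neighbors start at distance at least $n^{-2}$. Eq. (7) therefore gives $\log q_j\le\log q_0+O(n^{1/3}+1/t)$.

Adding points cannot decrease $T_r$, and $T_r\ge0$. Eqs. (8) and (9) give $S(x^+)-S(x^\circ)\ge-m\pi^2t/4$, and likewise for $c$. Apply Lemma 8, and Eq. (13) with $u=1$ and $u=1-m$. We obtain

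$$\log q_0\ge-(Y_i-Y_\ell)/t-\pi^2t/2-\widetilde O(E).$$

Since $1/s_{\min}\le n\max_{i,\ell}|(\Phi^{-1})_{\ell,i}|$, this yields

$$\log(1/s_{\min})\le R/t+\pi^2t/2+\widetilde O(E).\tag{15}$$

**Conclusion.** By Eq. (2), $\log s_{\max}=O(\log n+1/t)$. Eqs. (14) and (15) therefore prove Eq. (1).

The two uniform quantile processes converge to independent Brownian bridges. Hence $\sqrt n\,\Lambda_n$ converges in law to $\sqrt2\,\Lambda$, which is positive almost surely. The error in Eq. (1) is thus negligible relative to the sum of the two main terms, uniformly in $\sigma\le n^{-3/5}$, in probability. That sum has its minimum $2\pi n\sqrt{2\Lambda_n}$, of order $n^{3/4}$, at $\sigma^4=2\Lambda_n/(\pi^2n^2)$.

For $\sigma\ge n^{-3/5}$, Lemma 4 with $t_n=n^{4/5}$ and Eq. (2) give $\log\kappa(\sigma)\ge n^{4/5}/C$ whp, so these widths are not optimal. Since $\kappa$ is continuous and diverges as $\sigma\to0$, a minimizer exists whp. The value and the location of the minimum agree with those of the main terms up to factors tending to one in probability. This gives the stated limit. ∎
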